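# The Variance of Multivariate Flat-Top Kernels with Bounded Negative Mass

Claude

*Autonomous unpublished manuscript*

A flat-top kernel estimates without bias every density whose characteristic function is supported in a given symmetric convex body $K\subset R^d$, but it must take negative values. We ask how small its variance can be when its negative mass is bounded. Upper and lower bounds are obtained that depend on $K$ only through the volume of its largest inscribed ellipsoid. They agree asymptotically as the negative mass tends to zero, and the optimal kernels then approach an Epanechnikov kernel. For fixed negative mass and $d\to\infty$, the least variance exceeds that of the Dirichlet kernel by a factor whose $d$th root is of order $d/\mathrm{vr}(K)\ge\sqrt d$, where $\mathrm{vr}(K)$ is the volume ratio. No unbiased estimator with the same bound on its expected negative mass has a smaller worst-case mean integrated squared error. For kernels whose Fourier transform is flat on the unit $l_p$ ball and vanishes outside its dilate by $c\ge2$, the logarithm of the least $L_1$ norm is determined up to absolute constants. It stays bounded exactly when $c$ is at least of order $d^{\min(1,\,1/2+1/p)}$.

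AMS subject classifications: primary: 62G07; secondary: 42B10, 52A40.

Key words and phrases: curse of dimensionality; de la Vallée Poussin kernel; Epanechnikov kernel; John ellipsoid; negative mass; unbiased density estimation.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be a random sample from a density $f$ on $R^d$, and consider the estimator

$$\hat f(x)=\frac1N\sum_{i=1}^N\Omega(x-X_i),\tag{1}$$

where $\Omega$ is real, even and square integrable, with Fourier transform $\omega(s)=\int\Omega(x)e^{i(s\cdot x)}dx$. Let $K$ be a symmetric convex body, that is, a compact convex set with nonempty interior and $K=-K$. We call $\Omega$ *flat on $K$* if $\omega=1$ on $K$; the bandwidth is absorbed in $K$. The Euclidean norm is written $|\cdot|$, the unit $l_p$ ball is $B_p$, and $v_d=\mathrm{vol}(B_2)$.

Let $\mathcal F_K$ be the class of densities whose characteristic function vanishes outside $K$. If $f\in\mathcal F_K$ and $\Omega$ is flat on $K$, then $\hat f$ is unbiased, and its Mean Integrated Squared Error is

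$$MISE(\hat f)=\frac1N\Big(\int\Omega^2-\int f^2\Big).\tag{2}$$

The variance constant $\int\Omega^2$ is smallest for the Dirichlet kernel, for which $\omega$ is the indicator of $K$; see Davis (1977) and Chacón, Montanero and Nogales (2007). Its value $\mathrm{vol}(K)/(2\pi)^d$ is also the asymptotic minimax constant over $\mathcal F_K$ (Ibragimov and Has'minskii (1982)).

The Dirichlet kernel is not integrable, however, and kernels with smaller sidelobes are usually preferred; cf. Devroye (1992). Politis and Romano (1999) proposed the family in which $\omega$ is continuous, $|\omega|\le1$, $\omega=1$ on $B_p$, and $\omega=0$ outside $cB_p$. They recommended taking $c$ near 2 in order to keep the sidelobes small. They also observed that the rate $1/N$ appears to escape the curse of dimensionality.

This suggests asking what small sidelobes cost in dimension $d$. We measure them by $\|\Omega\|_1=\int|\Omega|$. Since $\int\Omega=1$, the negative mass of the kernel is $(\|\Omega\|_1-1)/2$. The same norm controls leakage when $f\notin\mathcal F_K$: the bias is at most $1+\|\Omega\|_1$ times the uniform distance from $f$ to $\mathcal F_K$.

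The classical construction is that of de la Vallée Poussin. With $a=(c+1)/2$ and $b=(c-1)/2$, put $\omega=1_{aK}*1_{bK}/\mathrm{vol}(bK)$. This function takes values in $[0,1]$, equals 1 on $K$, and vanishes outside $cK$. The Cauchy–Schwarz inequality gives

$$\|\Omega\|_1\le\Big(\frac{c+1}{c-1}\Big)^{d/2}.\tag{3}$$

See Mehta (2013) for exact norms in the univariate periodic case, and Pfister and Bresler (2018) for products. In the other direction, the sharp Hausdorff–Young inequality of Beckner (1975) implies that $\log\|\Omega\|_1$ is at least of order $d/c^2$ (see Remark 4). These bounds leave a gap between $d/c^2$ and $d/c$, and neither sees the shape of $K$. Related questions have been studied by Bourgain (1987) on compact abelian groups, and by Wu (2026) for polynomial kernels on spheres.

In the present paper it is shown that the shape matters, and that for bounded negative mass it enters through the largest ellipsoid contained in $K$. For the $l_p$ balls the gap is closed, up to absolute constants, for all $p$, $d$ and $c\ge2$. Every exponent of $c$ between 1 and 2 occurs. The lower bounds on the variance extend to all unbiased estimators. They are therefore a quantitative form of the observation of Rosenblatt (1956) that a density estimator cannot be both nonnegative and unbiased.

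Section 2 states the results. Section 3 describes the kernels and discusses their use, and Section 4 contains the proofs.

## 2. FLAT-TOP KERNELS WITH BOUNDED NEGATIVE MASS

For $L>1$, define

$$V(K,L)=\inf\Big\{\int\Omega^2:\ \Omega\text{ is flat on }K,\ \|\Omega\|_1\le L\Big\}.\tag{4}$$

Our first theorem shows that nothing is lost by restricting attention to kernels. Let $\mathcal U_N(K,L)$ be the class of all real, jointly measurable estimators $\hat f(x)=\hat f(x;X_1,\dots,X_N)$ such that, for every $f\in\mathcal F_K$,

$$E_f\int|\hat f|\le L\qquad\text{and}\qquad E_f\hat f(x)=f(x)\ \text{ for almost every }x.$$

**THEOREM 1.** *For every symmetric convex body $K$, every $L>1$ and every $N\ge1$,*

$$\inf_{\hat f\in\,\mathcal U_N(K,L)}\ \sup_{f\in\mathcal F_K}MISE(\hat f)=\frac{V(K,L)}N.$$

Let $\mathcal E$ be the *John ellipsoid* of $K$, the ellipsoid of largest volume contained in $K$, and put $D(K)=\mathrm{vol}(\mathcal E)/v_d$. For $R>0$ let

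$$P_R(x)=\frac{d+2}{2v_d\rho^d}\Big(1-\frac{|x|^2}{\rho^2}\Big)^+,\qquad \rho^2=\Big(1+\frac4d\Big)R^2.\tag{5}$$

This is the spherical version of the kernel of Epanechnikov (1969). It satisfies $\int|x|^2P_R=R^2$ and

$$\int P_R^2=\frac{e_d}{R^d},\qquad e_d=\frac{2(d+2)}{(d+4)\,v_d}\Big(1+\frac4d\Big)^{-d/2}.\tag{6}$$

The following is our main result.

**THEOREM 2.** *For every $d\ge1$, every symmetric convex body $K\subset R^d$ and every $L>1$,*

$$\frac1{(\operatorname{arccosh}L)^d}\ \le\ \frac{V(K,L)}{e_d\,D(K)}\ \le\ L^2\Big(\frac1{2\log L}+\frac4d\Big)^{d/2}.\tag{7}$$

**COROLLARY 1.** *Fix $K$ and let $L\downarrow1$. Then*

$$V(K,L)\sim e_d\,D(K)\,\{2(L-1)\}^{-d/2}.$$

*Suppose in addition that $\mathcal E=B_2$, and that the kernels $\Omega_L$ are admissible in (4) with $\int\Omega_L^2\sim V(K,L)$. Then $\|\Omega_L-P_R\|_1\to0$, where $R=\operatorname{arccosh}L$.*

To compare $V(K,L)$ with the variance constant of the Dirichlet kernel, define $c^*=c^*(K,L)$ by

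$$V(K,L)=(c^*)^d\,\frac{\mathrm{vol}(K)}{(2\pi)^d}.\tag{8}$$

Thus $c^*$ is the inflation of the variance per dimension. The *volume ratio* of $K$ is $\mathrm{vr}(K)=\{\mathrm{vol}(K)/\mathrm{vol}(\mathcal E)\}^{1/d}$. On this scale, neither side of (7) can be improved in high dimension.

**THEOREM 3.** *Fix $L>1$ and let $d\to\infty$. Uniformly over symmetric convex bodies $K\subset R^d$,*

$$\frac{1+o(1)}{\operatorname{arccosh}L}\ \le\ \frac{e\,\mathrm{vr}(K)}{d}\;c^*(K,L)\ \le\ \frac{1+o(1)}{\sqrt{2\log L}}.\tag{9}$$

*The Euclidean ball attains the lower bound and the cube attains the upper bound:*

$$c^*(B_2,L)\sim\frac{d}{e\operatorname{arccosh}L},\qquad c^*(B_\infty,L)\sim\Big(\frac{\pi d}{4e\log L}\Big)^{1/2}.$$

*Remark 1.* John's inclusion $K\subset\sqrt d\,\mathcal E$ gives $1\le\mathrm{vr}(K)\le\sqrt d$. A fixed bound on the negative mass therefore inflates the variance by a factor between $d^{(1/2+o(1))d}$ and $d^{(1+o(1))d}$. The factor is superexponential whatever the shape of $K$.

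*Remark 2.* The cube has the largest volume ratio among symmetric convex bodies; see Ball (1997). By Corollary 1, in each fixed dimension the leading constant in the inflation factor as $L\downarrow1$ is smallest for cubes and largest for ellipsoids.

For the $l_p$ balls we can also treat large negative mass, and we can require $\omega$ to have compact support. Define $\beta\in[1,2]$, $t$ and $\Theta$ by

$$\frac1\beta=\min\Big(1,\ \frac12+\frac1p\Big),\qquad t=\frac{d^{1/\beta}}c,\qquad\Theta=\min(t^2,t^\beta).\tag{10}$$

**THEOREM 4.** *Let $d\ge1$ and $1\le p\le\infty$.*

(i) *If $c\ge1$, and $\Omega$ is flat on $B_p$ with $\int\omega^2\le c^d\,\mathrm{vol}(B_p)$, then $\log\|\Omega\|_1\ge\Theta/480$. This applies in particular when $|\omega|\le1$ and $\omega=0$ outside $cB_p$.*

(ii) *If $c\ge2$, there is a kernel that is flat on $B_p$, with $\omega$ continuous, $0\le\omega\le1$ and $\omega=0$ outside $cB_p$, such that $\log\|\Omega\|_1\le960\,\Theta$.*

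*Remark 3.* In the Politis–Romano family with $2\le c\le d^{1/\beta}$, the least value of $\log\|\Omega\|_1$ is thus of order

$$d/c\quad(p\le2),\qquad d/c^{2p/(p+2)}\quad(2<p<\infty),\qquad d/c^2\quad(p=\infty).$$

For larger $c$, the least negative mass is of order $d^{2/\beta}/c^2$. The theorem also shows that $c^*(B_p,L)$ is of order $(d/\log L)^{1/\beta}$, uniformly for $1\le\log L\le d$.

*Remark 4.* For comparison, suppose $\Omega$ is flat on $K$ and $\int\omega^2\le c^d\,\mathrm{vol}(K)$. For $q\ge2$, Beckner's inequality gives

$$\mathrm{vol}(K)\le\int|\omega|^q\le(2\pi)^d(e/q)^{d/2}\|\Omega\|_{q/(q-1)}^q.$$

Interpolating between $L_1$ and $L_2$ and taking $q=e^2c^2$ yields $\log\|\Omega\|_1\ge d/(2e^2c^2)$. By Theorem 4, this has the right order uniformly in $c$ and $d$ for $p=\infty$, and for no fixed finite $p$.

## 3. DISCUSSION AND PRACTICAL COMMENTS

### 3.1. *The Kernel of Theorem 2*

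Replacing $\omega(s)$ by $\omega(M^{-1}s)$ replaces $K$ by $MK$, preserves $\|\Omega\|_1$, and multiplies $\int\Omega^2$ by $|\det M|$. We may therefore transform the data so that $\mathcal E=B_2$. The theorem of John (1948) (see also Ball (1997)) then provides finitely many unit vectors $u_j$, and positive weights $\pi_j$ with sum one, such that

$$\sum_j\pi_j(s\cdot u_j)^2=\frac{|s|^2}d\quad(s\in R^d),\qquad|s\cdot u_j|\le1\quad(s\in K).\tag{11}$$

For $B_p$ with $p\ge2$, one can take the coordinate vectors with equal weights.

Let $\tau$ be the function of period 2 that equals $y^2$ on $[-1,1]$, and put

$$Q(s)=\sum_j\pi_j\,\tau(s\cdot u_j).\tag{12}$$

Then $0\le Q(s)\le|s|^2/d$ everywhere, and $Q(s)=|s|^2/d$ on $K$. Write the Fourier transform of $P_R$ as $\psi(|s|^2/d)$. The upper bound in (7) is achieved by

$$\omega(s)=\frac{\psi(|s|^2/d)}{\psi(Q(s))},\qquad\frac1{R^2}=\frac1{2\log L}+\frac4d.\tag{13}$$

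This $\omega$ has unbounded support and changes sign. Politis and Romano (1999, Section 3.3) conjectured that an optimal $\omega$ would have both features, although they had a different criterion in mind. For our criterion the change of sign cannot be avoided as $L\downarrow1$. Indeed, by Corollary 1 the transform of any asymptotically optimal kernel is uniformly close to that of $P_R$.

A simpler choice, with values in $(0,1]$, is

$$\omega(s)=L^{\,Q(s)-|s|^2/d}.$$

By (15) below, its kernel is a Gaussian density convolved with a signed measure of total variation at most $L$. Hence $\|\Omega\|_1\le L$ and $\int\Omega^2\le L^2\{d/(8\pi\log L)\}^{d/2}$. For fixed $L$ and large $d$, this exceeds the upper bound in (7) by a factor of about $\sqrt{e/2}$ per dimension.

### 3.2. *Choosing c and p*

The effect is visible in moderate dimensions. Take $K=B_2$ and allow a negative mass of $1/4$, so that $L=1.5$. The lower bound in (7) gives the values in Table I.

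TABLE I. Lower bounds on the variance inflation for $K=B_2$ and $L=1.5$

| $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $(c^*)^d$ is at least | 1.9 | 6.3 | 150 | $6.8\times10^6$ |

No fixed $c$ keeps the negative mass bounded as $d$ grows, however $\omega$ is interpolated between $B_p$ and $cB_p$. One needs $c$ of order $d$ when $p=2$, and of order $\sqrt d$ when $p=\infty$.

The interpolation matters as well. The univariate trapezoid has kernel $(\cos x-\cos cx)/\{\pi(c-1)x^2\}$. For $c\ge3$, its negative mass on $[2\pi/3,4\pi/3]$ alone is of order $1/c$. A product of trapezoids therefore needs $c$ of order $d$, where $\sqrt d$ would suffice.

When the negative mass is to be small, there is little to gain by taking $p=2$ rather than $p=\infty$. The cube and its inscribed ball have the same John ellipsoid, so $V(B_\infty,L)/V(B_2,L)\to1$ as $L\downarrow1$. For $L=1.5$ and $d\to\infty$, the $d$th root of this ratio tends to about 1.07. The corresponding quantity for Dirichlet kernels is of order $\sqrt d$.

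### 3.3. *Scope of the Results*

Negative mass can always be removed afterwards without increasing the MISE; see Glad, Hjort and Ushakov (2003). The corrected estimator is nonlinear and biased. Our results therefore concern the cost of retaining unbiasedness, and do not bound the unrestricted minimax risk.

For kernel estimators this cost is paid at every $f\in\mathcal F_K$, by (2). For general unbiased estimators, Theorem 1 is a worst-case statement.

The constants in Theorem 4 have not been optimized. For a general body $K$, the order of $c^*(K,L)$ when $L$ grows with $d$ remains open.

## 4. TECHNICAL PROOFS

If $\eta$ is the Fourier transform of a finite signed measure, let $\|\eta\|_A$ denote the total variation of that measure. This norm is complete and submultiplicative, and characteristic functions have norm one. If $\eta$ is also square integrable, the measure has a density whose $L_1$ norm is $\|\eta\|_A$. The expansion

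$$\tau(y)=\frac13+\frac4{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos k\pi y$$

has coefficients whose absolute values sum to one. Hence

$$\|\tau\|_A=1,\qquad\|Q\|_A\le1.\tag{15}$$

Several familiar devices are used below. Periodic extension of a multiplier comes from the classical proof of Bernstein's inequality (Boas (1954, Chapter 11)). Inverting a positive kernel on low frequencies is used in polynomial optimization, for example by Fang and Fawzi (2021). The function $\cos\sqrt{y^2-\rho^2}$ is the classical analogue of the Chebyshev polynomial for a line with a gap; cf. Schaeffer (1953). Inequality (17) is the usual duality with Nikolskii constants; see Gorbachev (2026) for the $L_1$ constant of the ball in high dimension.

The *spectrum* of a bounded function is the support of its distributional Fourier transform.

**LEMMA 1.** *Let $\Omega$ be integrable and flat on $K$, and let $g$ be bounded and continuous with spectrum in $K$. Then*

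$$\int\Omega g=g(0).\tag{16}$$

*If $g(0)=1$ and $q\ge2$, then*

$$1\le\|\Omega\|_1^{\,q}\,\Big(\int\Omega^2\Big)\Big(\int|g|^q\Big).\tag{17}$$

*Moreover, for $\rho\ge0$ the functions $\cos\sqrt{|x|^2-\rho^2}$ and $\operatorname{sinc}|x|=\sin|x|/|x|$ have spectrum in $B_2$.*

*Proof.* Let $b$ be a Schwartz function with spectrum in $K$ and $b(0)=1$. The function $g((1-\epsilon)x)\,b(\epsilon x)$ is integrable, and by convexity its spectrum is in $K$. Thus (16) holds for it by Fourier inversion. Let $\epsilon\downarrow0$ and use dominated convergence.

Next, by (16) and Hölder's inequality,

$$1\le\|\Omega\|_{q/(q-1)}\|g\|_q\le\|\Omega\|_1^{1-2/q}\|\Omega\|_2^{2/q}\|g\|_q.$$

Since $\|\Omega\|_1\ge1$, this gives (17).

Finally, for a complex vector $w$ and $\xi=\sum w_k^2$, we have $2(\mathrm{Im}\sqrt\xi)^2=|\xi|-\mathrm{Re}\,\xi\le2|\mathrm{Im}\,w|^2$. Taking $w=(z,i\rho)$ shows that the entire function $\cos(\sum z_k^2-\rho^2)^{1/2}$ has modulus at most $e^{\rho+|\mathrm{Im}\,z|}$. Its spectrum is in $B_2$ by the Paley–Wiener–Schwartz theorem. The same follows for $\operatorname{sinc}|x|=\int_0^1\cos(y|x|)\,dy$. Q.E.D.

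**LEMMA 2.** *Let $u(s)=(1-4|s|^2)^+$ on $R^d$, and put $w_d=u*u/\int u^2$. Then $w_d$ is a characteristic function with values in $[0,1]$ that vanishes outside $B_2$, and*

$$1-w_d(s)=(d+4)\,|s|^2\,\zeta_d(s),\tag{18}$$

*where $\zeta_d$ is a nonnegative characteristic function.*

*Proof.* The function $w_d$ is nonnegative and vanishes outside $B_2$. It is the characteristic function of a spherically symmetric vector $Y$, whose density is proportional to the square of the Fourier transform of $u$. By Parseval's theorem,

$$E|Y|^2=\int|\nabla u|^2\Big/\int u^2=2d(d+4).$$

Let $W$ be a standard Brownian motion in $R^d$ independent of $Y$, and let $T$ be the first time that $|W|=|Y|$. Then $W_T$ has the law of $Y$, and $ET=E|Y|^2/d=2(d+4)$. Dynkin's formula gives

$$1-w_d(s)=\frac{|s|^2}2\,E\int_0^Te^{i(s\cdot W_y)}\,dy.$$

This is (18), with $\zeta_d$ the characteristic function of the normalized occupation measure. It is nonnegative because $w_d\le1$. Q.E.D.

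*Proof of Theorem 1.* If $\Omega$ is admissible in (4), the estimator (1) belongs to $\mathcal U_N(K,L)$. By (2), the left side of the assertion is at most $V(K,L)/N$.

Conversely, let $\hat f\in\mathcal U_N(K,L)$ have worst-case MISE $V/N<\infty$. We extract from $\hat f$ an admissible kernel with $\int\Omega^2\le V$.

Fix $f_1\in\mathcal F_K$, which is necessarily bounded. For $r\ge1$ put $f_r(x)=r^{-d}f_1(x/r)$, and let $E_r$ denote expectation under $f_r$. By unbiasedness,

$$E_r\int\hat f^2\le\frac VN+\int f_r^2=\frac VN+o(1),\qquad r\to\infty.\tag{19}$$

Define

$$\Omega_r(y)=E_r\sum_{j=1}^N\hat f(X_j+y).$$

Then $\|\Omega_r\|_1\le NL$, and by (19) the $\Omega_r$ are bounded in $L_2$. The Fourier transform of $\Omega_r$ is

$$\omega_r(s)=E_r\Big[Z\sum_je^{-i(s\cdot X_j)}\Big],\qquad Z=\int\hat f(x)e^{i(s\cdot x)}dx.$$

Let $s\ne0$ be an interior point of $K$. Take $r$ so large that $s+K/r\subset K$ and $rs\notin K$. If $m(x)$ is $\cos(s\cdot x)$ or $\sin(s\cdot x)$, then $f_r(1+\epsilon m)\in\mathcal F_K$ for $|\epsilon|\le1$. Unbiasedness at this density gives

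$$E_r\Big[Z\prod_j\big(1+\epsilon m(X_j)\big)\Big]=\int f_r(x)\big(1+\epsilon m(x)\big)e^{i(s\cdot x)}dx.$$

Equating the coefficients of $\epsilon$, and combining the two choices of $m$, we obtain $\omega_r(s)=\int f_r=1$. Thus $\omega_r\to1$ boundedly and almost everywhere on $K$.

Now let $\varphi$ be bounded and measurable with compact support, and put $S(x)=\sum_j\varphi(x-X_j)$. Then $\int\Omega_r\varphi=E_r\int\hat fS$. Let $G$ be the event that the $N$ translates of the support of $\varphi$ are disjoint. Its probability tends to one, because $\sup f_r\to0$.

We always have $\|S\|_2\le N\|\varphi\|_2$. By (19) and the Cauchy–Schwarz inequality, the complement of $G$ therefore contributes $o(1)$ to $E_r\int\hat fS$. On $G$ we have $\|S\|_\infty=\|\varphi\|_\infty$ and $\|S\|_2^2=N\|\varphi\|_2^2$. Hence

$$\limsup_{r\to\infty}\Big|\int\Omega_r\varphi\Big|\le\min\big(L\|\varphi\|_\infty,\ \sqrt V\,\|\varphi\|_2\big).$$

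Let $\Omega$ be a weak $L_2$ limit of $\Omega_r$ along a sequence $r\to\infty$. Then $\|\Omega\|_1\le L$ and $\int\Omega^2\le V$. Its transform equals 1 almost everywhere on $K$, and so everywhere on $K$ by continuity. The even part of $\Omega$ has the same properties, whence $V(K,L)\le V$. Q.E.D.

*Proof of Theorem 2.* As explained in Section 3.1, we may assume that $\mathcal E=B_2$, so that $D(K)=1$.

For the lower bound, let $\Omega$ be admissible in (4). Put $R=\operatorname{arccosh}L$, take $\rho$ as in (5), and set

$$g(x)=\cos\sqrt{|x|^2-\rho^2},\qquad h(x)=(1-|x|^2/\rho^2)^+.$$

The function $y\mapsto\cosh\sqrt y$ is convex on $[0,\infty)$. It follows that

$$|g|\le1+(\cosh\rho-1)\,h\qquad\text{and}\qquad L-1\le\frac{R^2}{\rho^2}(\cosh\rho-1).$$

Since $B_2\subset K$, Lemma 1 gives

$$\cosh\rho=\int\Omega g\le L+(\cosh\rho-1)\int|\Omega|h.$$

Hence $\int|\Omega|h\ge1-R^2/\rho^2=\int P_Rh$. As $h$ is a multiple of $P_R$, this says that $\int|\Omega|P_R\ge\int P_R^2$. Therefore

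$$\int\Omega^2\ \ge\ \int P_R^2+\int\big(|\Omega|-P_R\big)^2,\tag{20}$$

and the lower bound follows from (6).

For the upper bound, let $\nu=d/2+1$ and let $R>0$ be arbitrary for the moment. The Fourier transform of $P_R$ is $\Gamma(\nu+1)(2/y)^\nu J_\nu(y)$, evaluated at $y=\rho|s|$. This equals $\prod_k(1-y^2/z_k^2)$, where the positive zeros $z_k$ of $J_\nu$ satisfy $z_k>\nu$ and $\sum z_k^{-2}=1/\{4(\nu+1)\}$; see Watson (1944, Chapter XV). Put $b_k=(d+4)R^2/z_k^2$. Since $4\nu^2\ge d(d+4)$, we obtain

$$\psi(y)=\prod_k(1-b_ky),\qquad\sum_kb_k=\frac{R^2}2,\qquad0<b_k\le\frac{4R^2}d.\tag{21}$$

If $4R^2<d$, it follows that $1/\psi(y)=\sum_{n\ge0}a_ny^n$ for $|y|\le1$, with all $a_n\ge0$. Also

$$\log\sum_na_n=-\sum_k\log(1-b_k)\le\frac{R^2/2}{1-4R^2/d}.$$

For the value of $R$ in (13), we have $4R^2<d$, and the right side equals $\log L$. By (15),

$$\|1/\psi(Q)\|_A\le\sum_na_n\le L.$$

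The kernel defined by (13) is therefore the convolution of $P_R$ with a symmetric signed measure of total variation at most $L$. Consequently $\|\Omega\|_1\le L$ and $\int\Omega^2\le L^2e_dR^{-d}$. It is flat on $K$ because $Q(s)=|s|^2/d$ there. Q.E.D.

*Proof of Corollary 1.* Both $(\operatorname{arccosh}L)^2$ and $2\log L$ are asymptotic to $2(L-1)$, so the first assertion follows from (7).

For the second, (20) gives $\int(|\Omega_L|-P_R)^2=o(R^{-d})$. The support of $P_R$ has volume $O(R^d)$. By the Cauchy–Schwarz inequality, the $L_1$ distance between $|\Omega_L|$ and $P_R$ on that support tends to zero. The mass of $|\Omega_L|$ outside the support is then at most $L-1+o(1)$. Finally, $\int(|\Omega_L|-\Omega_L)\le L-1$. Q.E.D.

*Proof of Theorem 3.* Stirling's formula gives $v_d^{2/d}\sim2\pi e/d$, and hence $e_d^{1/d}\sim\{d/(2\pi e)\}^{1/2}$. Taking $d$th roots in (7) proves (9). Since $\mathrm{vr}(B_2)=1$ and $\mathrm{vr}(B_\infty)\sim\{2d/(\pi e)\}^{1/2}$, it remains to show that

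$$\limsup_{d\to\infty}\Big(\frac{V(B_2,L)}{e_d}\Big)^{1/d}\le\frac1{\operatorname{arccosh}L},\qquad\liminf_{d\to\infty}\Big(\frac{V(B_\infty,L)}{e_d}\Big)^{1/d}\ge\frac1{\sqrt{2\log L}}.\tag{22}$$

Consider the ball first. Fix $0<R<\operatorname{arccosh}L$, take $d>4R^2$, and let $\psi$ and $a_n$ be as in the proof of Theorem 2. With $\theta$ uniform on the unit sphere, put

$$Q_n(s)=\frac{E\,\tau(s\cdot\theta)^n}{d^n\,E\theta_1^{2n}}.$$

Then $Q_n(s)=(|s|^2/d)^n$ on $B_2$. By (15) and the formula for the moments of $\theta_1$,

$$\|Q_n\|_A\le\gamma_n:=\prod_{k=0}^{n-1}\frac{1+2k/d}{2k+1}\le1.$$

The function $\omega(s)=\psi(|s|^2/d)\sum_na_nQ_n(s)$ equals 1 on $B_2$. Its kernel is $P_R$ convolved with a symmetric measure of total variation at most $\sum a_n\gamma_n$.

By (21), as $d\to\infty$, $1/\psi(y)\to e^{R^2y/2}$ uniformly on the complex disk $|y|\le2$. Cauchy's formula shows that $a_n\to(R^2/2)^n/n!$, and that $2^na_n$ is bounded uniformly in $n$ and in large $d$. By dominated convergence,

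$$\sum_na_n\gamma_n\to\sum_n\frac{R^{2n}}{2^n\,n!\cdot1\cdot3\cdots(2n-1)}=\cosh R<L.$$

Thus $V(B_2,L)\le L^2e_dR^{-d}$ for large $d$. Letting $R\uparrow\operatorname{arccosh}L$ proves the first half of (22).

For the cube, fix $0<\epsilon<1$ and let $g_1(y)=\cos((1-\epsilon)y)\operatorname{sinc}(\epsilon y)$. This function is square integrable and has spectrum in $[-1,1]$. Its modulus is bounded away from 1 outside each neighborhood of zero, and $-g_1''(0)\ge(1-\epsilon)^2$. Laplace's method gives

$$\int_{-\infty}^\infty|g_1|^q\le\frac{1+o(1)}{1-\epsilon}\Big(\frac{2\pi}q\Big)^{1/2},\qquad q\to\infty.$$

Apply (17) with $g(x)=\prod_kg_1(x_k)$ and $q=d/(2\log L)$. Since $L^q=e^{d/2}$,

$$V(B_\infty,L)^{1/d}\ge(1-\epsilon-o(1))\Big(\frac d{2\pi e}\Big)^{1/2}\frac1{\sqrt{2\log L}}.$$

Letting $\epsilon\downarrow0$ proves the second half of (22). Q.E.D.

*Proof of Theorem 4.* (i) We may assume that $\Omega$ is integrable. For $p<\infty$,

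$$\mathrm{vol}(B_p)\le e^{d/p}\int e^{-(d/p)\|s\|_p^p}\,ds=\big\{2\Gamma(1+1/p)(ep/d)^{1/p}\big\}^d\le(2e\,d^{-1/p})^d.$$

The final bound also holds for $p=\infty$. By Parseval's theorem,

$$\int\Omega^2\le(c\,d^{-1/p})^d.\tag{23}$$

Let $\bar p=\max(p,2)$, so that $2/\beta=1+2/\bar p$. Put $m=\lceil t^\beta\rceil$; since $t^\beta=d/c^\beta$, we have $1\le m\le d$. Divide the coordinates into $m$ nonempty blocks $x^{(1)},\dots,x^{(m)}$, each of size at most $2d/m$, and define

$$g(x)=\prod_{j=1}^m\operatorname{sinc}\big(a|x^{(j)}|\big),\qquad a=d^{-1/p}(d/m)^{1/\bar p}.$$

By Lemma 1, every $s$ in the spectrum of $g$ has $|s^{(j)}|\le a$ for all $j$. Such an $s$ lies in $B_p$, because

$$\|s\|_p\le d^{1/p-1/\bar p}\|s\|_{\bar p}\le d^{1/p-1/\bar p}m^{1/\bar p}a=1.$$

Take $q=120\,c^2(m/d)^{2/\bar p}$. Then $qm/d=120\,m^{2/\beta}/t^2\ge120$. In particular, $q\ge4k$ for every block size $k$.

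We have $\operatorname{sinc}^2y\le(1+y^2/3)^{-1}$. This follows from the Laurent series of $1/\sin^2y$ when $|y|<\pi$, and is immediate otherwise. Hence

$$\int_{R^k}\big|\operatorname{sinc}(a|x|)\big|^q\,dx\le\Big(\frac{3\pi}{a^2}\Big)^{k/2}\frac{\Gamma((q-k)/2)}{\Gamma(q/2)}\le\Big(\frac{12\pi}{a^2q}\Big)^{k/2}.$$

The last step uses $(\log\Gamma)'(y)\ge\log(y-1/2)$ and $(q-k-1)/2\ge q/4$. Multiplying over the blocks and using (23),

$$\Big(\int\Omega^2\Big)\Big(\int|g|^q\Big)\le\Big(\frac{12\pi}{120}\Big)^{d/2}\le e^{-d/2}.$$

Now (17) gives

$$\log\|\Omega\|_1\ge\frac d{2q}=\frac{t^2}{240\,m^{2/\bar p}}.$$

If $t\le1$, then $m=1$. If $t>1$, then $m\le2t^\beta$, and so $m^{2/\bar p}\le2t^{2-\beta}$. In both cases the right side is at least $\Theta/480$.

(ii) There are three cases.

*Case 1: $c\le6$, or $p\le2$ and $c\le4d$.* The kernel in (3) has $\log\|\Omega\|_1\le d/(c-1)\le2d/c$. If $c\le6$, this is at most $12\,\Theta$, because $\Theta\ge d/c^2$. If $p\le2$ and $c\le4d$, then $t=d/c\ge1/4$, and $2t\le8\,\Theta$.

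*Case 2: $p\le2$ and $c>4d$.* By linear invariance we may replace $B_p$ by a linear image $K$ whose John ellipsoid is $B_2$. Let $Q$ be as in (12), put $\delta=d(d+4)/c^2\le5t^2\le5/16$, and define

$$\omega(s)=\frac{w_d(s/c)}{1-\delta\,Q(s)\,\zeta_d(s/c)}.$$

The denominator is at least $1-\delta$. By (18) it is also at least $w_d(s/c)$, with equality on $K$. Thus $0\le\omega\le1$, $\omega=1$ on $K$, and $\omega=0$ outside $cB_2\subset cK$. Expanding in a geometric series and using (15) gives $\|\omega\|_A\le1/(1-\delta)$. Hence $\log\|\Omega\|_1\le8t^2=8\,\Theta$.

*Case 3: $p>2$ and $c>6$.* The idea is to apply the de la Vallée Poussin cutoff only to a random set of coordinates, chosen so that small coordinates are rarely included.

For $k\ge1$, let $\chi_k$ be the de la Vallée Poussin function for the unit $l_p$ ball of $R^k$, with dilation factor 3. By (3), $\|\chi_k\|_A\le2^{k/2}$. Put $\chi_0=1$ and $\sigma=c\,d^{-1/p}/2$, and define

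$$\omega(s)=\sum_{I\subset\{1,\dots,d\}}\chi_{|I|}(s_I)\prod_{j\in I}\big\{1-w_1(s_j/\sigma)\big\}\prod_{j\notin I}w_1(s_j/\sigma),\tag{24}$$

where $s_I=(s_j)_{j\in I}$. The weights multiplying the $\chi_{|I|}(s_I)$ are nonnegative and sum to one. Hence $0\le\omega\le1$, and $\omega=1$ on $B_p$. A term can be nonzero only if $\|s_I\|_p\le3$ and $|s_j|\le\sigma$ for all $j\notin I$. In that event $\|s\|_p\le3+c/2\le c$.

To bound the norm, let $F$ be the inverse Fourier transform of $\chi_k$, which is entire. The Plancherel–Pólya inequality (Boas (1954, Section 6.7)), applied on lines parallel to $y$, gives

$$\|F(\cdot+iy)\|_1\le e^{3\|y\|_{p'}}\|F\|_1,\qquad\frac1p+\frac1{p'}=1.$$

Apply Cauchy's formula on the polydisk of radius $r=\tfrac23k^{1/p}$, on which $3\|\mathrm{Im}\,z\|_{p'}\le2k$. We obtain

$$\big\|s_1^2\cdots s_k^2\,\chi_k\big\|_A=\big\|\partial_1^2\cdots\partial_k^2F\big\|_1\le2^kr^{-2k}e^{2k}\,2^{k/2}\le\big(48\,k^{-2/p}\big)^k.$$

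By Lemma 2, $1-w_1(y/\sigma)=5\sigma^{-2}y^2\zeta_1(y/\sigma)$, and both $w_1$ and $\zeta_1$ have norm one. A term of (24) with $|I|=k\ge1$ therefore has norm at most $(240\,\sigma^{-2}k^{-2/p})^k$. The term with $I$ empty has norm one. Using $\binom dk\le d^k/k!$, $k^k\ge k!$ and $240\,d/\sigma^2=960\,t^2$, we get

$$\|\omega\|_A\le\sum_{k\ge0}\frac{(960\,t^2)^k}{(k!)^{2/\beta}}.$$

Since $2/\beta\ge1$, the sum is at most $\exp(960\,t^2)$. With $y=(960\,t^2)^{\beta/2}$, it also equals

$$\sum_{k\ge0}\Big(\frac{y^k}{k!}\Big)^{2/\beta}\le e^{2y/\beta}\le\exp(960\,t^\beta),$$

because $(2/\beta)\,960^{\beta/2}\le960$ for $1\le\beta\le2$. Hence $\log\|\Omega\|_1\le960\,\Theta$. Q.E.D.

## REFERENCES

1. K. Ball, An elementary introduction to modern convex geometry, *in* "Flavors of Geometry" (S. Levy, Ed.), pp. 1–58, Cambridge Univ. Press, Cambridge, 1997.
2. W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.* **102** (1975), 159–182.
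3. R. P. Boas, "Entire Functions," Academic Press, New York, 1954.
4. J. Bourgain, A remark on entropy of abelian groups and the invariant uniform approximation property, *Studia Math.* **86** (1987), 79–84.
5. J. E. Chacón, J. Montanero, and A. G. Nogales, A note on kernel density estimation at a parametric rate, *J. Nonparametr. Statist.* **19** (2007), 13–21.
6. K. B. Davis, Mean integrated square error properties of density estimates, *Ann. Statist.* **5** (1977), 530–535.
7. L. Devroye, A note on the usefulness of superkernels in density estimation, *Ann. Statist.* **20** (1992), 2037–2056.
8. V. A. Epanechnikov, Non-parametric estimation of a multivariate probability density, *Theory Probab. Appl.* **14** (1969), 153–158.
9. K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Math. Program.* **190** (2021), 331–360.
10. I. K. Glad, N. L. Hjort, and N. G. Ushakov, Correction of density estimators that are not densities, *Scand. J. Statist.* **30** (2003), 415–427.
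11. D. V. Gorbachev, Exact asymptotics of the multidimensional Nikolskii constant, arXiv:2609.06240, 2026.
12. I. A. Ibragimov and R. Z. Has'minskii, Estimation of distribution density belonging to a class of entire functions, *Theory Probab. Appl.* **27** (1982), 551–562.
13. F. John, Extremum problems with inequalities as subsidiary conditions, *in* "Studies and Essays Presented to R. Courant," pp. 187–204, Interscience, New York, 1948.
14. H. Mehta, The $L^1$ norm of the generalized de la Vallée Poussin kernel, arXiv:1311.1407, 2013.
15. L. Pfister and Y. Bresler, Bounding multivariate trigonometric polynomials with applications to filter bank design, arXiv:1802.09588, 2018.
16. D. N. Politis and J. P. Romano, Multivariate density estimation with general flat-top kernels of infinite order, *J. Multivariate Anal.* **68** (1999), 1–25.
17. M. Rosenblatt, Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.* **27** (1956), 832–837.
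18. A. C. Schaeffer, Entire functions and trigonometric polynomials, *Duke Math. J.* **20** (1953), 77–88.
19. G. N. Watson, "A Treatise on the Theory of Bessel Functions," 2nd ed., Cambridge Univ. Press, Cambridge, 1944.
20. H.-N. Wu, Positivity loss in bandlimited spectral reproduction on spheres, arXiv:2609.02695, 2026.
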